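# A Short Proof of the Iteration Bound for Freund's Shifted Barrier Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund's shifted-barrier algorithm solves a linear program from an arbitrary, possibly infeasible, primal guess. If the shift vector is built from a point near the center of the dual feasible region, then each Newton step multiplies the barrier parameter by at most $1-1/(6\sqrt n)$. We give a short, self-contained proof of this result for the same algorithm and starting point, including the underlying Improvement Theorem in full generality. A change of variable reduces the Newton step to the least-squares argument of Roos and Vial. The analysis of the shift and of the starting point, which originally relied on an ellipsoid theorem and on a projective centering algorithm, is carried out with one vector in the null space of the constraint matrix. The proof allows a less accurate center and gives $4\sqrt n+2$ in place of $6\sqrt n$.

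**Key Words:** linear program, shifted barrier, warm start, analytic center, least squares.

## 1. Introduction

We consider the linear program

$$\text{minimize } c^Tx \quad\text{s.t.}\quad Ax=b,\ x\ge 0,$$

whose dual constraints are $A^T\pi+s=c$, $s\ge0$. For a fixed vector $h>0$, Freund [1] follows the solutions of

$$Sh(\epsilon):\qquad \text{minimize } c^Tx-\epsilon\sum_{j=1}^n\ln(x_j+\epsilon h_j)\quad\text{s.t.}\quad Ax=b,\ x+\epsilon h>0$$

as $\epsilon$ decreases to zero. He attributes shifted barriers to Gill, Murray, Saunders and Wright, and to Polyak.

The main result of [1] has three parts. The Improvement Theorem [1, Theorem 2.1] says, for any $h>0$, how far $\epsilon$ may be lowered so that one Newton step restores an approximate solution. The other two parts [1, Lemma 4.3 and Theorem 4.1] assume a point within relative distance $1/21$ of the center of the dual feasible region. From it they construct a good shift $h$ and, for any primal guess, a starting point with parameter $\epsilon^0$. Together they show that $\lceil 6\sqrt n\ln(\epsilon^0/\epsilon^*)\rceil$ iterations bring the parameter down to $\epsilon^*$. We prove all three parts, with the following simplifications.

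*The Newton step.* In the variable $w=h+x/\epsilon$, the step involves none of $h$, $\epsilon$ and $b$. It is a least-squares fit followed by the identity $(1+u)(1-u)=1-u^2$, and the shift enters through one triangle inequality. This replaces three lemmas and a four-part verification in [1].

*The shift.* In [1], the quantity $\|e-Hs\|$ is bounded by enclosing the dual region in Sonnevend's ellipsoid [8] and changing norms from the exact center to the approximate one. We show instead that every product $h_js_j$ lies in $[0,2]$. This follows from a single linear equation, so no ellipsoid or change of norm is needed.

*The starting point.* The proof in [1] uses a lemma of Freund and Tan [3] about a parameter of a projective centering algorithm, together with a Sherman–Morrison calculation that translates that parameter. Here the vector that bounds the shift also bounds the initial residual, and both of those steps disappear.

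The closest earlier argument is that of Roos and Vial [7] for the unshifted barrier, which [1] cites along with work of Tseng. Lemma 2.1 below is their argument. For the Newton step we therefore claim a shorter reduction, not a new mechanism. The dependence on outside results is removed in Section 4. Describing an approximate center by a null vector is standard (see Ye [10]), and at the exact center our linear equation is the familiar first step toward Sonnevend's theorem. As we recall it, a bound on $h^Ts$ also serves as a hypothesis in Freund's potential-reduction method [2]. Elementary treatments such as that of Mehlhorn and Saxena [4] analyze a different step, started from an artificial problem. Shifts remain in use for warm starts [6], but we know of no later proof of the theorem of [1].

Section 2 proves the Improvement Theorem, and Section 3 iterates it. Section 4 treats the shift and the starting point, and ends with the main result, Theorem 4.2. Section 5 is not needed for that result. It shows that the same lemma also yields an approximate center when the dual region is bounded and strictly feasible. No proof below depends on a cited result.

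**Notation.** The matrix $A$ is $m\times n$ of rank $m$, the norm is Euclidean, and $e$ is the vector of ones. The diagonal matrices formed from $d,h,p,s,w$ are $D,H,P,S,W$. A *slack* is any vector $s=c-A^T\pi$, with no sign restriction. It determines $\pi$.

## 2. The Improvement Theorem by Least Squares

Let $h>0$, $\epsilon>0$ and $0<\beta<1$. As in [1], $x$ and $(\pi,s)$ form a *$\beta$-approximate solution* to $Sh(\epsilon)$ if

$$Ax=b,\quad x+\epsilon h>0,\quad A^T\pi+s=c,\quad s>0,\quad \|e-S(h+x/\epsilon)\|\le\beta .$$

For $0\le\gamma<1$, call a pair $(w,s)$ *$\gamma$-balanced* if $s$ is a positive slack and $\|e-Ws\|\le\gamma$. All questions of sign are settled by one observation:

$$\text{if } \|e-Ws\|<1, \text{ then every } w_js_j>0, \text{ so } w>0 \iff s>0. \tag{2.1}$$

Thus $x$ and $(\pi,s)$ are $\beta$-approximate exactly when $Ax=b$ and $(h+x/\epsilon,\,s)$ is $\beta$-balanced.

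**Theorem 2.1 (Improvement Theorem of [1]).** *Let $\bar x$, $(\bar\pi,\bar s)$ be a $\beta$-approximate solution to $Sh(\epsilon)$. Put*

$$\theta=\|e-H\bar s\|,\qquad \alpha=\frac{\theta+\beta}{\theta+\sqrt\beta},\qquad \epsilon'=\alpha\epsilon,\qquad \bar d=\bar x+\epsilon'h .$$

*Then $\bar d>0$, and the formulas*

$$\pi=(A\bar D^2A^T)^{-1}A\bar D(\bar Dc-\epsilon'e),\qquad s=c-A^T\pi, \tag{2.2}$$

$$x=\bar x+\bar D\left[I-\bar DA^T(A\bar D^2A^T)^{-1}A\bar D\right](e-\bar Dc/\epsilon') \tag{2.3}$$

*define a $\beta$-approximate solution to $Sh(\epsilon')$.*

The proof uses one lemma.

**Lemma 2.1 (after Roos and Vial [7]).** *Let $(\bar w,\bar s)$ be $\gamma$-balanced. Let $s$ be the slack that minimizes the norm of $u=e-\bar Ws$, and put $w=\bar W(e+u)$. Then $Aw=A\bar w$, and $(w,s)$ is $\gamma^2$-balanced.*

**Proof:** The normal equations of the minimization are $A\bar Wu=0$, so $Aw=A\bar w$. Since $\bar s$ is a candidate, $\|u\|\le\gamma$. By (2.1), $\bar s>0$ gives $\bar w>0$, which gives $s>0$. Finally, $w_js_j=(1+u_j)(1-u_j)=1-u_j^2$, so $\|e-Ws\|\le\sum_j u_j^2\le\gamma^2$. ∎

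**Proof of Theorem 2.1:** Put $\bar w=h+\bar x/\epsilon'=\bar d/\epsilon'$. Then

$$\alpha(e-\bar S\bar w)=\left[e-\bar S(h+\bar x/\epsilon)\right]-(1-\alpha)(e-H\bar s).$$

The right side has norm at most $\beta+(1-\alpha)\theta=\alpha\sqrt\beta$. So $(\bar w,\bar s)$ is $\sqrt\beta$-balanced, and $\bar d>0$ by (2.1).

It remains to recognize (2.2)–(2.3) as the step of Lemma 2.1. Formula (2.2) solves the normal equations $A\bar W(e-\bar Ws)=0$. Substituting (2.2) in (2.3) gives $x-\bar x=\bar D(e-\bar Wc+\bar WA^T\pi)=\bar Du$, that is, $h+x/\epsilon'=w$. By the lemma, $Ax=A\bar x=b$ and $(h+x/\epsilon',s)$ is $\beta$-balanced. ∎

## 3. The Path-Following Algorithm and Its Iteration Count

The algorithm of [1] starts from a $\beta$-approximate solution $x^0,(\pi^0,s^0)$ to $Sh(\epsilon^0)$. It obtains $\epsilon^{k+1}$, $x^{k+1}$ and $(\pi^{k+1},s^{k+1})$ by applying the formulas of Theorem 2.1 to the $k$th iterate.

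**Proposition 3.1.** *Let $\beta=1/4$, and suppose that $\|e-Hs\|\le\Theta$ for every slack $s\ge0$. Then the $k$th iterate is a $1/4$-approximate solution to $Sh(\epsilon^k)$ for every $k$, and*

$$\epsilon^{k+1}\le\left(1-\frac1{4\Theta+2}\right)\epsilon^k .$$

*For $0<\epsilon^*\le\epsilon^0$, at most $\lceil(4\Theta+2)\ln(\epsilon^0/\epsilon^*)\rceil$ iterations are needed to reach $\epsilon^k\le\epsilon^*$.*

**Proof:** Apply Theorem 2.1 inductively. At each step $\alpha=1-1/(4\theta+2)$ with $\theta\le\Theta$. Hence $\epsilon^k\le\epsilon^0\exp(-k/(4\Theta+2))$. ∎

The value $\Theta=1.5\sqrt n-0.5$ gives the constant $6\sqrt n$ of [1, Propositions 2.2 and 3.1].

## 4. The Shift Vector and the Initial Values from One Null Vector

Call a positive slack $\tilde s$ a *$\tau$-approximate center* if there is a vector $p$ with

$$Ap=0,\qquad \|e-\tilde Sp\|\le\tau. \tag{4.1}$$

Let $Q=\tilde S^{-1}A^T(A\tilde S^{-2}A^T)^{-1}A\tilde S^{-1}$. This is the orthogonal projection with kernel $\{\tilde Sp: Ap=0\}$. So (4.1) is solvable exactly when $\|Qe\|\le\tau$, which is the definition in [1].

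The *center* of the dual feasible region, when it exists, is the positive slack $\hat s$ that maximizes $\sum_j\ln s_j$. A positive slack $\tilde s$ is *$\delta$-close* to it if $\|\tilde S^{-1}\hat s-e\|\le\delta$. The hypothesis in [1] is $\delta$-closeness with $\delta=1/21$. The next lemma converts it to (4.1). The bound is a special case of a standard estimate for self-concordant functions [5], but here $p$ can simply be written down.

**Lemma 4.1.** *If $\tilde s$ is $\delta$-close to the center and $\delta<1$, then (4.1) holds with $\tau=\delta/(1-\delta)$.*

**Proof:** Take $p=\hat S^{-1}e$. Stationarity at the center says that $Ap=0$. With $\rho=\tilde S^{-1}\hat s$ we have $1-\tilde s_jp_j=(\rho_j-1)/\rho_j$, where $\|\rho-e\|\le\delta$ and $\rho_j\ge1-\delta$. ∎

For the rest of this section we use Freund's shift,

$$h=\tfrac1n\tilde S^{-1}e. \tag{4.2}$$

**Lemma 4.2 (The shift).** *If $\tilde s$ is a $1/3$-approximate center, then $\|e-Hs\|\le\sqrt n$ for every slack $s\ge0$.*

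**Proof:** By (4.1), $\frac23\le p_j\tilde s_j\le\frac43$. Since $Ap=0$, the product $p^Ts$ has the same value for all slacks. Therefore

$$\tfrac23\,n\,h^Ts\ \le\ p^Ts\ =\ p^T\tilde s\ \le\ \tfrac43\,n .$$

So $h^Ts\le2$. Every $h_js_j$ then lies in $[0,2]$, and every entry of $e-Hs$ lies in $[-1,1]$. ∎

Now let $\tilde x\in\mathbb R^n$ be any guess, and put

$$v=\tilde S\tilde x-\tilde S^{-1}A^T(A\tilde S^{-2}A^T)^{-1}(A\tilde x-b).$$

Choose a positive $\epsilon^0$ and a starting point by

$$\epsilon^0\ge8\|v\|,\qquad s^0=\tilde s,\qquad x^0=\tilde S^{-1}\left[v+\epsilon^0\left(1-\tfrac1n\right)(I-Q)e\right]. \tag{4.3}$$

With $\epsilon^0=8\|v\|$ these are the initial values of [1, (4.1)], with the terms regrouped. The inequality also accommodates the case $v=0$.

**Theorem 4.1 (The starting point).** *If $\tilde s$ is a $1/8$-approximate center, then (4.3) defines a $1/4$-approximate solution to $Sh(\epsilon^0)$.*

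**Proof:** Since $A\tilde S^{-1}v=b$ and $A\tilde S^{-1}(I-Q)=0$, we have $Ax^0=b$. Since $\tilde Sh=e/n$,

$$e-\tilde S(h+x^0/\epsilon^0)=\left(1-\tfrac1n\right)Qe-v/\epsilon^0 .$$

Each term on the right has norm at most $1/8$. ∎

**Theorem 4.2 (Main result).** *Let $\tilde s$ be a $1/8$-approximate center. In particular, $\tilde s$ may be any slack that is $\delta$-close to the center with $\delta\le1/9$. For any $\tilde x\in\mathbb R^n$, run the algorithm with $\beta=1/4$, the shift (4.2) and the initial values (4.3). Then the $k$th iterate is a $1/4$-approximate solution to $Sh(\epsilon^k)$ for every $k$, and each iteration multiplies the parameter by at most $1-1/(4\sqrt n+2)$. For $0<\epsilon^*\le\epsilon^0$, the number of iterations needed to reach $\epsilon^k\le\epsilon^*$ is at most*

$$\left\lceil(4\sqrt n+2)\ln(\epsilon^0/\epsilon^*)\right\rceil\ \le\ \left\lceil6\sqrt n\,\ln(\epsilon^0/\epsilon^*)\right\rceil .$$

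**Proof:** Lemma 4.1 gives the assertion about $\delta$. By Theorem 4.1 and Lemma 4.2, Proposition 3.1 applies with $\Theta=\sqrt n$. ∎

The parameter controls both infeasibility and the duality gap. Each iterate has $Ax=b$, $x>-\epsilon h$ and $(\pi,s)$ dual feasible. With $w=h+x/\epsilon$, its gap is $c^Tx-b^T\pi=\epsilon(w^Ts-h^Ts)$, which lies between $-2\epsilon$ and $\frac54n\epsilon$.

## 5. Finding an Approximate Center with the Same Lemma

Suppose that $\{\pi:A^T\pi\le c\}$ is bounded and contains a point with $A^T\pi<c$. Let $\bar\pi$ be any guess. Following [1, Section 5], choose $g$ with $g>c$ and $g>A^T\bar\pi$, center the relaxed system $A^T\pi\le g$, and then move $g$ to $c$. Put

$$a=g-c,\qquad f(\pi)=\sum_j\ln(g-A^T\pi)_j,\qquad T=\max\{t: A^T\pi\le g-ta\text{ for some }\pi\}.$$

The relaxed region has the same recession cone as the original one, so it is bounded. Hence $f$ has a finite maximum $f^*$, and $T$ is finite and attained. Strict feasibility gives $T>1$.

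In [1] the two stages are performed by algorithms from other papers, in at most $7+\lceil(f^*-f(\bar\pi))/0.0033\rceil$ and $\lceil128n\ln(T/(T-1))\rceil$ iterations respectively. We do not analyze those algorithms. Instead we give a direct procedure whose output satisfies the hypothesis of Theorem 4.2. Its first stage is the usual ascent method (see Vaidya [9]), and its second follows the parametric idea of [3].

**Proposition 5.1.** *Under the assumptions of this section, a $1/16$-approximate center can be computed from $\bar\pi$ by solving at most*

$$64\,(f^*-f(\bar\pi))+\left\lceil5n\ln\frac{T}{T-1}\right\rceil+2$$

*least-squares problems.*

**Proof:** Slacks are taken with $g-ta$ in place of $c$. Begin with $t=0$ and $s=g-A^T\bar\pi$.

*Stage 1.* Compute $r=Qe$, with $Q$ formed at the current $s$. If $\|r\|>1/4$, replace $s$ by $S\left(e+r/(8\|r\|)\right)$ and repeat. The new vector is positive, and it is a slack because $Sr$ lies in the range of $A^T$. We have $e^Tr=\|r\|^2$, and $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/8$. So $f$ increases by at least $\|r\|/8-1/64>1/64$. After at most $64(f^*-f(\bar\pi))+1$ computations of $r$ we find $\|r\|\le1/4$. Then $p=S^{-1}(e-r)$ satisfies $Ap=0$, and $(p,s)$ is $1/4$-balanced.

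*Stage 2.* Given such a pair at a value $t<1$, increase $t$ by $\Delta=\min\{1-t,\ 1/(4p^Ta)\}$. Since $p>0$ and $a>0$,

$$\|e-P(s-\Delta a)\|\le\tfrac14+\Delta\,p^Ta\le\tfrac12 .$$

By (2.1), $(p,s-\Delta a)$ is $1/2$-balanced at $t+\Delta$. Lemma 2.1 turns it into a $1/4$-balanced pair and preserves $Ap=0$.

To count these steps, note that feasibility at $T$ gives

$$0\le p^T(g-Ta)=p^Ts-(T-t)\,p^Ta\le\tfrac54n-(T-t)\,p^Ta .$$

So a step that does not reach $t=1$ has $\Delta\ge(T-t)/(5n)$. If $t<1$ after $k$ steps, then $T-1<T-t\le T\exp(-k/(5n))$. Thus $t=1$ is reached within $\lceil5n\ln(T/(T-1))\rceil$ steps. One more application of Lemma 2.1 gives (4.1) with $\tau=1/16$. ∎

## References

[1] Freund, R. M. (1989). "Theoretical efficiency of a shifted barrier function algorithm for linear programming," Working paper OR 194-89, Operations Research Center, M.I.T. Also *Linear Algebra and its Applications* 152 (1991), 19–41. Statement numbers refer to the working paper.

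[2] Freund, R. M. (1991). "A potential-function reduction algorithm for solving a linear program directly from an infeasible 'warm start'," *Mathematical Programming* 52, 441–466.

[3] Freund, R. M., and K. C. Tan (1989). "A method for the parametric center problem, with a strictly polynomial-time algorithm for linear programming," Working paper, Operations Research Center, M.I.T. (as cited in [1]).

[4] Mehlhorn, K., and S. Saxena (2015). "A still simpler way of introducing the interior-point method for linear programming," arXiv:1510.03339.

[5] Nesterov, Yu. (2018). *Lectures on Convex Optimization*, Springer, Chapter 5.

[6] Rojas, J., A. Aguilar, and E. Bugarin (2026). "HALO-LP: A homogeneous all-shifted non-interior-point method for linear programming," arXiv:2611.01038.

[7] Roos, C., and J.-Ph. Vial (1992). "A polynomial method of approximate centers for linear programming," *Mathematical Programming* 54, 295–305.

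[8] Sonnevend, G. (1985). "An 'analytic' center for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming," Preprint, Eötvös University, Budapest.

[9] Vaidya, P. (1987). "A locally well-behaved potential function and a simple Newton-type method for finding the center of a polytope," AT&T Bell Laboratories, Murray Hill, NJ.

[10] Ye, Y. (1997). *Interior Point Algorithms: Theory and Analysis*, Wiley.
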